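# On the ubiquity of infinitely many realization functions of non-global local minima for deep artificial neural networks with ReLU activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibragimov, Jentzen, Kröger, and Riekert designed Lipschitz target functions for which the risk of a shallow artificial neural network (ANN) with rectified linear unit (ReLU) activation has uncountably many realization functions of non-global local minimum points. They also proved finiteness for univariate piecewise polynomial targets and one hidden neuron. We show that for deep ANNs the target does not have to be designed.

Consider ReLU ANNs with at least eight sufficiently wide hidden layers. Our first main result states that every non-constant continuous piecewise polynomial target, in every dimension, gives rise to uncountably many realization functions of non-global local minimum points. Our second main result states that, for every finite $k$, a Baire generic $C^k$ target gives rise to non-global local minimum points with infinitely many different risk values. Both results rest on a lifting theorem, by which a fully connected ANN can enforce polynomial equations on its own realization function at a local minimum point.

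## 1 Introduction

For piecewise polynomial data, non-divergent gradient flow trajectories in the training of ReLU ANNs converge to generalized critical points (see Eberle et al. [6] and Jentzen & Riekert [10]). This makes it important to know which functions can be the outcome of training. Many parameter vectors describe the same function, so one should count realization functions rather than parameter vectors.

Ibragimov et al. [9] studied whether this count is finite. For a continuous piecewise polynomial target and one neuron on each layer they proved that it is, and they deduced convergence to the optimal risk from good initializations. For specially constructed Lipschitz targets, which are not piecewise polynomial, they found uncountably many realization functions of non-global local minimum points. Their work leaves open whether piecewise polynomial targets guarantee finiteness for larger ANNs, and whether infiniteness is an accident of a finely tuned target.

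The other results known to us do not decide these questions. Cheridito et al. [4] classify the critical points of shallow ANNs for univariate affine targets. Non-global local minima in student-teacher problems are found in Safran & Shamir [17] and Zimmermann et al. [19]. Yun et al. [18], He et al. [8], and Christof & Kowalczyk [5] treat general data by letting the ANN imitate an affine model. The continua of local minimum points obtained in this way share a single affine realization function. Jentzen & Riekert [11] construct finitely many different risk levels of local minimum points. For shallow ANNs with analytic activations, typical landscapes are Morse away from redundant parameters (see Benning [2]).

We answer both questions for deep ANNs. Let $d\in\mathbb N$, $\Omega=[0,1]^d$, and $\sigma(t)=\max\{t,0\}$. Other cubes are covered by an affine change of variables. For hidden layer widths $\ell=(\ell_1,\dots,\ell_L)$ put $\ell_0=d$ and $\ell_{L+1}=1$. A parameter vector $\theta$ consists of the coefficients of affine maps $T_i\colon\mathbb R^{\ell_{i-1}}\to\mathbb R^{\ell_i}$. Its realization function and its risk for a target $f\in C(\Omega)$ are
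$$
\mathcal N_\ell^\theta=(T_{L+1}\circ\sigma\circ T_L\circ\dots\circ\sigma\circ T_1)|_\Omega,\qquad \mathcal R_{f,\ell}(\theta)=\int_\Omega|\mathcal N_\ell^\theta-f|^2 .
$$
Let $\mathcal A_{\mathfrak h}$ be the set of all $\ell$ with $L\ge 8$ and $\min\{\ell_1,\dots,\ell_L\}\ge\mathfrak h$. Let $\operatorname{Var}f=\int_\Omega(f-\int_\Omega f)^2$ and
$$
\mathbf M_{f,\ell,\delta}=\bigl\{\mathcal N_\ell^\theta\colon \theta\text{ is a local minimum point of }\mathcal R_{f,\ell}\text{ and }\mathcal R_{f,\ell}(\theta)>\delta+\inf\mathcal R_{f,\ell}\bigr\}\subseteq C(\Omega).
$$
We call $f$ piecewise polynomial if $\Omega$ is a finite union of $d$-simplices with disjoint interiors on each of which $f$ is a polynomial.

**Theorem 1.1.** *Let $f\in C(\Omega)$ be piecewise polynomial and not constant, let $\delta\in(0,\operatorname{Var}f)$, and let $m\in\mathbb N$. Then there exists $\mathfrak h\in\mathbb N$ such that for every $\ell\in\mathcal A_{\mathfrak h}$ the set $\mathbf M_{f,\ell,\delta}$ contains a homeomorphic image of $[0,1]^m$. In particular, it is uncountable.*

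Theorem 1.1 is proved in Section 5. It applies already to $f(x)=x_1$. At every local minimum point the output layer is optimal, so the risk there is at most $\operatorname{Var}f$. Hence constant targets must be excluded, and the range of $\delta$ cannot be enlarged.

The second main result shows that infiniteness is typical in every class of finite smoothness. Here even the number of risk values is infinite, whereas the local minimum points constructed in [9] all have the same risk.

**Theorem 1.2.** *Let $k\in\mathbb N_0$. There exists a dense $G_\delta$-set $\mathcal G\subseteq C^k(\Omega)$ of non-constant functions such that for every $f\in\mathcal G$*

1. *for every $\delta\in(0,\operatorname{Var}f)$ there exists $\mathfrak h\in\mathbb N$ such that for every $\ell\in\mathcal A_{\mathfrak h}$ the set $\{\int_\Omega|g-f|^2\colon g\in\mathbf M_{f,\ell,\delta}\}$ is infinite, and*
2. *for every $\ell$ the local minimum points of $\mathcal R_{f,\ell}$ have at most countably many realization functions.*

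Theorem 1.2 is proved in Section 6. It is reminiscent of Newhouse's generic coexistence of infinitely many sinks [14].

The main tool is Theorem 3.6. It lifts local minimum points of a small approximation problem with polynomial constraints to local minimum points of the unconstrained risk. Encoding arithmetic by incidences goes back to von Staudt and underlies Mnëv's universality theorem [13]. Abrahamsen et al. [1] and Bertschinger et al. [3] encode polynomial equations in the global minima for designed data sets. In our situation the data are given, so the ANN has to generate its own test inputs. We enforce the tests by the principle of exact penalization (see Han & Mangasarian [7]). The role of non-differentiable local minima for ReLU ANNs was emphasized by Laurent & von Brecht [12].

The widths we obtain are large and depend on the target. We make no claim about ANNs with fewer than eight hidden layers, or about the probability that training reaches the constructed points.

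Section 2 collects standard tools and Section 3 proves the lifting theorem. Section 4 shows that its hypotheses can be met for every non-constant continuous target. Sections 5 and 6 contain the proofs of the main results.

## 2 Preliminaries on deep ANNs and hyperplane sections

The four lemmas of this section are essentially known. For arguments like that of Lemma 2.1 see [5] and [11, Proposition 2.12].

### 2.1 Embeddings of local minimum points

A *mixed ANN* is a fully connected feedforward ANN in which each hidden neuron has either the activation $\sigma$ or the identity. Neurons of the second kind are called *linear*.

**Lemma 2.1.** *Let $\theta$ be a parameter vector of a mixed ANN with at most eight hidden layers of widths at most $\mathfrak h$, and let $\ell\in\mathcal A_{\mathfrak h}$. Then its realization function equals $\mathcal N_\ell^\vartheta$ for some $\vartheta$. If $\theta$ is a local minimum point of the risk of the mixed ANN for $f$, then $\vartheta$ can be chosen as a local minimum point of $\mathcal R_{f,\ell}$.*

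*Proof.* Reach the required depth by passing the output through layers with one linear neuron. Replace each linear neuron $z$ by $\sigma(z+C)$, where $C>\sup_\Omega|z|$, and correct the biases of the next layer. Fill the layers with neurons that have zero weights and bias $-1$.

For all parameters near the resulting $\vartheta$, the shifted neurons are active on $\Omega$ and the added neurons vanish on $\Omega$. So each such parameter vector has the same realization function as a mixed parameter vector near $\theta$. ∎

**Lemma 2.2.** *For $f\in C(\Omega)$ and $\varepsilon>0$ there exist $\mathfrak h\in\mathbb N$ and a neighborhood $\mathcal U\subseteq C(\Omega)$ of $f$ such that $\inf\mathcal R_{F,\ell}<\varepsilon$ for all $F\in\mathcal U$ and $\ell\in\mathcal A_{\mathfrak h}$.*

*Proof.* Realization functions of shallow ReLU ANNs are dense in $C(\Omega)$ by [16, Theorem 3.1]. Now apply Lemma 2.1. ∎

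### 2.2 Integrals over hyperplane sections

Let $\mathbb Y$ be the set of non-constant affine functions on $\mathbb R^d$. For $y\in\mathbb Y$ and $\chi\in C(\Omega)$ put
$$
\mathcal S_y\chi(t)=|\nabla y|^{-1}\int_{\Omega\cap\{y=t\}}\chi\,\mathrm d\mathcal H^{d-1}.
$$
Then $\int_\Omega\varphi(y(x))\chi(x)\,\mathrm dx=\int_{\mathbb R}\varphi\,\mathcal S_y\chi$ for bounded Borel functions $\varphi$, and $0\le\mathcal S_y1\le\sqrt d/|\nabla y|$.

**Lemma 2.3.**

1. *If $K\in\mathbb N_0$ and $\chi\in C^K(\Omega)$, then $(y,t)\mapsto\mathcal S_y\chi(t)$ is $C^K$ where $t\notin y(\{0,1\}^d)$, and $y\mapsto\mathcal S_y\chi\in L^1(\mathbb R)$ is continuous.*
2. *If $\chi$ is piecewise polynomial of degree at most $\mathfrak n$ on simplices with vertex set $V$, then $\mathcal S_y\chi$ is a polynomial of degree at most $\mathfrak n+d-1$ on each component of $\mathbb R\setminus y(V)$.*

*Proof.* Cut a convex polytope by a hyperplane $\{y=t\}$ that avoids its vertices. The face lattice of the section is locally constant in $(y,t)$. Its vertices lie on edges of the polytope, so they are smooth in $(y,t)$ and affine in $t$. The same holds for the vertices of its barycentric subdivision.

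Pull the integral over each simplex of the subdivision back to the standard simplex. The Jacobian is smooth in $(y,t)$ and is a polynomial of degree at most $d-1$ in $t$. This gives the pointwise statements. Continuity in $L^1$ follows by dominated convergence. ∎

### 2.3 Generic uniqueness of best approximations

**Lemma 2.4.** *Let $k\in\mathbb N_0$ and let $\mathcal C\subseteq C(\Omega)$ be non-empty and compact. For all $f$ in a dense $G_\delta$-subset of $C^k(\Omega)$, the function $g\mapsto\int_\Omega|g-f|^2$ has exactly one minimizer in $\mathcal C$.*

*Proof.* By Mazur's theorem [15, Theorem 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$-set. Apply this to $f\mapsto\max_{g\in\mathcal C}\int_\Omega(2gf-g^2)$. Each maximizer $g$ yields the subgradient $\varphi\mapsto2\int_\Omega g\varphi$, and this functional determines $g$. ∎

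## 3 On lifting local minimum points of constrained problems

The goal of this section is Theorem 3.6. Subsection 3.1 introduces the constrained problems and Subsection 3.2 constructs the ANN. Lemmas 3.4 and 3.5 show that every nearby ANN satisfies the constraints up to an error which is small compared with a penalty term. Subsection 3.5 compares the risks.

### 3.1 Algebraic families of profiles

A *profile* is a non-zero, compactly supported, continuous, piecewise affine function $W\colon\mathbb R\to\mathbb R$. For $\pi=(c,\alpha,\beta,y)\in\Pi:=\mathbb R\times(0,\infty)^2\times\mathbb Y$ put
$$
g_{\pi,W}=c+\alpha\,\sigma(W\circ y)+\beta\,\sigma(-W\circ y),\qquad R_f(\pi,W)=\int_\Omega|g_{\pi,W}-f|^2 .
$$

**Definition 3.1 (Admissibility).** The pair $(\pi,W)$ is *admissible for $f$* if $r=f-g_{\pi,W}$ satisfies
$$
\int_{\{W\circ y>0\}}r>0,\qquad\int_{\{W\circ y<0\}}r>0,\qquad\int_{\{y\notin\operatorname{conv}\operatorname{supp}W\}}r<0, \tag{3.1}
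$$
where the domains of integration are subsets of $\Omega$.

**Definition 3.2 (Algebraic family).** An *algebraic family* consists of functions
$$
L_i^\tau(t)=\mathfrak p_i(\tau)\,t+\mathfrak q_i(\tau),\qquad i=0,\dots,N,\quad\tau\in\mathbb R^n,
$$
with $N\ge2$ and $L_0^\tau=L_N^\tau=0$, together with a map $P\colon\mathbb R^n\to\mathbb R^e$, where $e\ge0$. The functions $\mathfrak p_i$, $\mathfrak q_i$, and $P$ are polynomials with rational coefficients.

Let $\mathcal T$ be the open set of those $\tau$ for which all $\varepsilon_i=\operatorname{sgn}(\mathfrak p_i(\tau)-\mathfrak p_{i-1}(\tau))$ are non-zero and the zeros $t_i$ of $L_i^\tau-L_{i-1}^\tau$ satisfy $t_1<\dots<t_N$. Let $\mathcal Z=\{\tau\in\mathcal T\colon P(\tau)=0\}$. We require that $P'(\tau)$ is surjective for all $\tau\in\mathcal Z$. For $\tau\in\mathcal T$ put
$$
W_\tau=\sum_{i=1}^N\varepsilon_i\,\sigma\bigl(\varepsilon_i(L_i^\tau-L_{i-1}^\tau)\bigr). \tag{3.2}
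$$
This profile equals $L_i^\tau$ on $(t_i,t_{i+1})$, where $t_0=-\infty$ and $t_{N+1}=\infty$. The *reduced risk* of the family is the function $\Pi\times\mathcal Z\ni(\pi,\tau)\mapsto R_f(\pi,W_\tau)$.

### 3.2 Construction of the ANN

**Setting 3.3.** Fix an algebraic family, a target $f\in C(\Omega)$, and a local minimum point $(\pi^*,\tau^*)$ of the reduced risk such that $(\pi^*,W_{\tau^*})$ is admissible. Write $\pi^*=(c^*,\alpha^*,\beta^*,y^*)$, $W=W_{\tau^*}$, $L_i=L_i^{\tau^*}$, and $r=f-g_{\pi^*,W}$. The numbers $t_i,\varepsilon_i$ refer to $\tau^*$. The objects constructed below are part of this setting.

*The test interval.* Minimality in $c$ gives $\int_\Omega r=0$. By (3.1) and Lemma 2.3 there is a compact interval $E\subseteq y^*(\Omega)$ of positive length, disjoint from $[t_1,t_N]$ and from $y^*(\{0,1\}^d)$, such that
$$
\mathcal S_{y^*}(c^*-f)>0\text{ on }E,\qquad \Bigl|\int_{\{y^*\in E\}}r\Bigr|<\min\Bigl\{\int_{\{W\circ y^*>0\}}r,\int_{\{W\circ y^*<0\}}r\Bigr\}. \tag{3.3}
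$$

*Numbers.* Let $Q$ be one of the $\mathfrak p_i$, one of the $\mathfrak q_i$, or a component of $P$. Write
$$
Q_+=n_Q\,Q+Q_- \tag{3.4}
$$
with $n_Q\in\mathbb N$ and polynomials $Q_\pm$ with coefficients in $\mathbb N_0$. Fix a scheme, independent of $\tau^*$, that evaluates both sides of (3.4) from $0,1,\tau_1^*,\dots,\tau_n^*,Q(\tau^*)$ by additions and multiplications. Let $\Sigma\subseteq\mathbb R$ be the finite set of all numbers that occur in these schemes, including the inputs.

*Switches.* Consider the following finite set of affine functions of $(\xi,\omega)\in\mathbb R^2$:
$$
\mathfrak H=\bigl\{\pm s(V+k\omega)\colon s\in\Sigma,\ V\in\Sigma\cup\{\xi\},\ k\in\{0,1,2\}\bigr\}\cup\bigl\{\pm L_i(\xi)\colon0\le i\le N\bigr\}.
$$
Let $H_0=1$, and let $H_1,\dots,H_J$ list every element of $\mathfrak H$ three times. For $p=(\xi,\omega,\zeta_0,\dots,\zeta_J,h)\in\mathbb R^D$, where $D=J+4$, put
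$$
\Phi(p)=W(\xi)+\sum_{j=0}^J\bigl[\sigma(\zeta_j+H_j)-\sigma(\zeta_j)\bigr]-1 .
$$
By (3.2), $\Phi$ is a shallow ANN. It does not depend on $h$.

Switch $j$ is *on* if $\zeta_j$ and $\zeta_j+H_j$ are both positive, and *off* if both are negative. For $S\subseteq\{0,\dots,J\}$ let the *cell* $C_{i,S}$ be the set where $t_i<\xi<t_{i+1}$, the switches in $S$ are on, and all others are off. It is open and non-empty, and
$$
\Phi=L_i+\sum_{j\in S}H_j-1\quad\text{on }C_{i,S}.
$$
Call the cell *null* if this affine function is zero. The cell $C_*=C_{0,\{0\}}$ is null.

*Tests.* Choose the following points and segments.

- **(T1)** For every null cell $C$, take $D+1$ affinely independent points in $C\cap\{h>5\}$. Do the same in $C_*\cap\{h<0\}$ and in $C_*\cap\{0<h<1\}$.
- **(T2)** For all distinct $j,j'\ge1$ such that $H_j$ depends on $\omega$ and $H_{j'}\in\mathbb RH_j$, take $D$ affinely independent points in $C_{0,\{0,j'\}}\cap\{H_j=0\}\cap\{h>5\}$. From each of them draw a segment in the direction of $\zeta_j$ that ends in $C_{0,\{0,j',j\}}$.

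The set in (T2) is non-empty because $H_j=0$ can be solved for $\omega$. All tests lie in $\{\Phi=0\}$.

*The path.* Let $K_0>\max_j\max_{t\in y^*(\Omega)}|H_j(t,0)|$. Choose a continuous piecewise affine path $\gamma\colon\mathbb R\to\mathbb R^D$, with all breakpoints in the interior of $E$, such that
$$
\gamma(t)=(t,0,K_0,-K_0,\dots,-K_0,-1)
$$
before the first and after the last breakpoint. In between, $\gamma$ rests at each point of (T1) for a positive time and traverses each segment of (T2) at constant speed.

Each connection, including the first and the last, consists of three straight moves. First only $h$ changes, until $h=3$. Then the other coordinates change. Finally only $h$ changes again. Thus for each $t\in E$ we have $\Phi(\gamma(t))=0$ or $h=3$ at $\gamma(t)$. For $t\in y^*(\Omega)\setminus E$ we have $\Phi(\gamma(t))=W(t)$.

*The amplifier.* Let $M_0>\max_{y^*(\Omega)}|\Phi\circ\gamma|$. For a number $\Lambda\ge1$, to be chosen last, put
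$$
\Gamma(u,v)=u-\bigl[\sigma(u+M_0(v-1))-\sigma(M_0(v-1))\bigr]+\Lambda\bigl[\sigma(u+M_0(v-3))-\sigma(M_0(v-3))\bigr].
$$
Then $\Gamma(0,v)=0$ for all $v$. For $|u|<M_0$ we have $\Gamma(u,0)=u$, $\Gamma(u,2)=0$, and $\Gamma(u,v)=\Lambda u$ if $v\ge4$.

*The network.* Let $\theta^*$ be the parameter vector of the following mixed ANN. Weights that the table does not use are zero at $\theta^*$, but they are free parameters like all others.

| Layer | Neurons |
|---|---|
| 1 | $t=y^*(x)$ (linear) |
| 2 | $t$ (linear) and $\sigma(t-t')$ for each breakpoint $t'$ of $\gamma$ |
| 3 | the coordinates of $p=\gamma(t)$ (linear) |
| 4 | the ReLU neurons of $\Phi$, and $\sigma(h)$ |
| 5 | $u=\Phi(p)$ (linear) and $v=\sigma(\sigma(h)-1)$ |
| 6 | $u$ (linear) and the four ReLU neurons of $\Gamma$ |
| 7 | $U=\Gamma(u,v)$ (linear) |
| 8 | $U$ (linear) and $\sigma(U)$ |
| output | $c^*-\beta^*U+(\alpha^*+\beta^*)\sigma(U)$ |

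We have $U=W\circ y^*$ on $\Omega$, so the realization function is $g_{\pi^*,W}$. The size of $\Sigma$, and hence every width, is bounded in terms of the algebraic family alone.

### 3.3 Consequences of the tests

For $\theta$ near $\theta^*$, let $y^\theta$ be the map computed by layer 1 and $\gamma^\theta$ the map computed by layers 2 and 3. Let $U^\theta(p)$ be the preactivation of the ReLU neuron of layer 8, as a function of the output $p$ of layer 3.

Layer 7 has only one neuron, so the linear neuron of layer 8 is an affine function of $U^\theta$. The realization function therefore has the form
$$
\mathcal N^\theta=c^\theta+\Psi^\theta\circ U^\theta\circ\gamma^\theta\circ y^\theta,\qquad\Psi^\theta(z)=\alpha^\theta\sigma(z)+\beta^\theta\sigma(-z), \tag{3.5}
$$
where $(c^\theta,\alpha^\theta,\beta^\theta)\to(c^*,\alpha^*,\beta^*)$. Define the penalty
$$
\eta=\eta(\theta)=\int_E|U^\theta(\gamma^\theta(t))|\,\mathrm dt .
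$$

In the rest of this section, limits refer to $\theta\to\theta^*$ with $\Lambda$ fixed. In particular, $\eta\to0$. We write $X=O(Y)$ if $|X|\le C|Y|$ on a neighborhood of $\theta^*$. **The neighborhood may depend on $\Lambda$, but $C$ may not.** Affine functions are measured by their coefficients. We write $X\approx Y$ for $X-Y=O(\eta/\Lambda)$. Note that $X\to0$ implies $X\eta\approx0$.

**Lemma 3.4.** *Assume Setting 3.3. There are affine functions $A_i\to L_i-L_{i-1}$ and $B_j\to H_j$ on $\mathbb R^D$, and numbers $b\to0$ and $\varrho\to1$, with the following properties.*

1. *If $L_i+\sum_{j\in S}H_j=1$, then $A_1+\dots+A_i+\sum_{j\in S}B_j\approx B_0$.*
2. *If $j,j'\ge1$ are distinct, $H_j$ depends on $\omega$, and $H_{j'}=sH_j$, then $B_{j'}\approx s'B_j$ for a number $s'\to s$.*
3. *Uniformly in $x\in\Omega$ with $y^\theta(x)\notin E$, the point $p=\gamma^\theta(y^\theta(x))$ satisfies*
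$$
B_0(p)\approx\varrho,\qquad U^\theta(p)\approx b+\sum_{i=1}^N\varepsilon_i\sigma(\varepsilon_iA_i(p)).
$$

*Proof.* Let $z_\nu$ be the perturbed preactivations of the neurons of $\Phi$. Let $z\to h$ be the preactivation of the remaining neuron of layer 4. These are affine functions of $p$.

Where $v$ and the four ReLU neurons of layer 6 are inactive, $U^\theta$ is an affine function of $u$. There it equals
$$
G=b_0+\sum_\nu a_\nu\sigma(z_\nu)+a\sigma(z),\qquad b_0\to-1,\quad a_\nu\to\pm1,\quad a\to0 .
$$
Where these five neurons are active, $U^\theta$ is an affine function of $u$ and of the preactivation of $v$. There it equals
$$
\lambda G+\kappa\Bigl(\sum_\nu a_\nu'\sigma(z_\nu)+a'\sigma(z)\Bigr)+b_1,\qquad\lambda\to\Lambda,\quad a'_\nu\to0,\quad a'\to1,
$$
for certain numbers $\kappa$ and $b_1$.

Let $A_i$ be the product $a_\nu z_\nu$ for the $i$-th neuron in (3.2). Let $B_j$ be the sum of the two products that belong to switch $j$. For a cell $C=C_{i,S}$ put
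$$
G_C=b_0+A_1+\dots+A_i+\sum_{j\in S}B_j .
$$
Let $G'_C\to0$ be the sum of $a'_\nu z_\nu$ over the neurons of $\Phi$ that are active on $C$.

Consider a point of a test that lies in a cell $C$. The activation pattern of layers 4 to 6 is stable under small changes of this point and of $\theta$. Near the point, $U^\theta$ therefore equals $G_C$ if $h<0$, equals $G_C+az$ if $0<h<1$, and equals
$$
U_C=\lambda(G_C+az)+\kappa(G_C'+a'z)+b_1 \tag{3.6}
$$
if $h>5$.

On a compact subinterval of an open interval of linearity of $\gamma$, the path $\gamma^\theta$ is affine and converges to $\gamma$. An affine function of $t$ with $L^1$-norm at most $\eta$ on a fixed interval is $O(\eta)$ on bounded sets. An affine function on $\mathbb R^D$ is controlled by its values at $D+1$ points near a fixed affine basis. The constants in both facts are independent of $\Lambda$, because $\gamma$ is. So (T1) gives
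$$
G_{C_*}=O(\eta),\qquad G_{C_*}+az=O(\eta),\qquad U_C=O(\eta)\text{ for every null cell }C .
$$
The first two estimates give $a=O(\eta)$. The coefficient of $h$ in (3.6) for $C=C_*$ then gives $\kappa=O(\Lambda\eta)$. Hence $\kappa G_C'/\lambda\approx0$ for every cell. Put $\mu=-a-\kappa a'/\lambda=O(\eta)$ and $b_2=-b_1/\lambda$. Dividing (3.6) by $\lambda$, we obtain
$$
G_{C_*}\approx\mu z+b_2,\qquad G_C-G_{C_*}\approx U_C/\lambda\quad\text{for every cell }C. \tag{3.7}
$$
For null cells the second relation is item 1.

Next consider a segment from (T2), running from the cell $C$ to the cell $C'$. Compose $U_C$ and $U_{C'}$ with the affine piece of $\gamma^\theta$ that belongs to this segment. Each composition equals $U^\theta\circ\gamma^\theta$ on a fixed subinterval, so each is $O(\eta)$ along the whole segment.

By (3.7), $B_{j'}\approx0$ and $B_{j'}+B_j\approx0$ hold at $D$ points that converge to an affine basis of $\{H_j=0\}$. Fix $p_0$ with $H_j(p_0)\ne0$ and put $s'=B_{j'}(p_0)/B_j(p_0)$. Then $B_{j'}-s'B_j\approx0$ at $D+1$ points that converge to an affine basis of $\mathbb R^D$. This proves item 2.

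Finally, the points $p$ in item 3 converge uniformly to $(y^*(x),0,K_0,-K_0,\dots,-K_0,-1)$. At these points only switch $0$ is on and $U^\theta=G$. Since $a_\nu\to\varepsilon_i$ for the $i$-th neuron in (3.2),
$$
U^\theta(p)=G_{C_*}(p)+\sum_i\varepsilon_i\sigma(\varepsilon_iA_i(p)).
$$
As $z(p)\to-1$ and $\mu=O(\eta)$, (3.7) gives $G_{C_*}(p)\approx b:=b_2-\mu=O(\eta)$. Hence $B_0(p)=G_{C_*}(p)-b_0\approx\varrho:=b-b_0$. This proves item 3. ∎

### 3.4 From linear relations to polynomial equations

**Lemma 3.5.** *Assume Setting 3.3. There are an affine function $X\to\xi$ and a point $\tau\in\mathcal Z$ with $\tau\to\tau^*$ such that for all $i$*
$$
A_1+\dots+A_i\approx\mathfrak p_i(\tau)X+\mathfrak q_i(\tau)B_0 .
$$
*Moreover, $L_i=0$ implies $L_i^\tau\approx0$.*

*Proof.* For $H\in\mathfrak H$ put $[H]=B_j$, where $j\ge1$ is the first index with $H_j=H$.

*Addition.* If $H_j=H_{j'}$ with $j,j'\ge1$, choose a further index $j''\ge1$ with $H_{j''}=-H_j$. Item 1 of Lemma 3.4, with $i=0$ and the sets $\{0,j,j''\}$ and $\{0,j',j''\}$, gives $B_j\approx-B_{j''}\approx B_{j'}$. Thus $B_j\approx[H_j]$ for all $j\ge1$, and $[-H]\approx-[H]$. The same item gives
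$$
[1]\approx B_0,\qquad[L_i]\approx A_1+\dots+A_i,\qquad[H+H']\approx[H]+[H'] \tag{3.8}
$$
whenever $H,H',H+H'\in\mathfrak H$. For the first relation use a single switch with value $1$. For the second use switch $0$ and a switch with value $-L_i$. For the third use switch $0$ and three distinct switches with values $H$, $H'$, and $-H-H'$. In particular, $[0]\approx0$.

*Multiplication.* Let $s\in\Sigma$, $V\in\Sigma\cup\{\xi\}$, and $k\in\{1,2\}$. Item 2 of Lemma 3.4 gives numbers $s_{V,k}\to s$ with
$$
[s(V+k\omega)]\approx s_{V,k}[V+k\omega].
$$
Put $\hat s=s_{0,1}$. Apply (3.8) to the identity $V+2\omega=(V+\omega)+\omega$ and to its multiple by $s$. This yields
$$
(s_{V,2}-s_{V,1})[V+\omega]+(s_{V,2}-\hat s)[\omega]\approx0 .
$$
For $V\ne0$ the limits $V+\omega$ and $\omega$ are linearly independent, so $s_{V,1}\approx\hat s$. For $V=0$ this holds by definition. Subtracting $[s\omega]\approx\hat s[\omega]$ from the relation for $k=1$, we get
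$$
[sV]\approx\hat s\,[V]. \tag{3.9}
$$
In particular $[s]\approx\hat s[1]$ and $[ss']\approx\hat s\,\widehat{s'}\,[1]$ for $s,s'\in\Sigma$. So, up to $\approx$, the map $s\mapsto\hat s$ preserves $0$, $1$, and all sums and products that stay in $\Sigma$.

*The constraints.* Put $\hat\tau=(\widehat{\tau_1^*},\dots,\widehat{\tau_n^*})$, so that $\hat\tau\to\tau^*$. Following the evaluation scheme for (3.4), we obtain
$$
Q_+(\hat\tau)\approx n_Q\,\widehat{Q(\tau^*)}+Q_-(\hat\tau),
$$
that is, $Q(\hat\tau)\approx\widehat{Q(\tau^*)}$. In particular $P(\hat\tau)\approx0$.

Since $P'(\tau^*)$ is surjective, the implicit function theorem bounds the distance to $\mathcal Z$ near $\tau^*$ by a constant multiple of $|P|$. So there is $\tau\in\mathcal Z$ with $\tau\approx\hat\tau$. It satisfies $\mathfrak p_i(\tau)\approx\widehat{\mathfrak p_i(\tau^*)}$ and $\mathfrak q_i(\tau)\approx\widehat{\mathfrak q_i(\tau^*)}$. Both assertions now follow from (3.8), (3.9), and $\hat0\approx0$, with $X=[\xi]$. ∎

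### 3.5 The lifting theorem

**Theorem 3.6.** *For every algebraic family there exists $\mathfrak h\in\mathbb N$ with the following property. Let $f\in C(\Omega)$, let $(\pi^*,\tau^*)$ be a local minimum point of the reduced risk, and assume that $(\pi^*,W_{\tau^*})$ is admissible for $f$. Then for every $\ell\in\mathcal A_{\mathfrak h}$ the function $g_{\pi^*,W_{\tau^*}}$ is the realization function of a local minimum point of $\mathcal R_{f,\ell}$.*

*Proof.* We work in Setting 3.3. By Lemma 2.1 it suffices to show that $\theta^*$ is a local minimum point for the mixed ANN when $\Lambda$ is large.

*A comparison function.* Let $\Omega_E=\{x\in\Omega\colon y^\theta(x)\in E\}$ and $U=U^\theta\circ\gamma^\theta\circ y^\theta$. Lemma 3.4, Lemma 3.5, and (3.2) give
$$
U\approx b+\varrho\,W_\tau\bigl(\varrho^{-1}X\circ\gamma^\theta\circ y^\theta\bigr)\quad\text{on }\Omega\setminus\Omega_E .
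$$
The path $\gamma^\theta$ is affine on each of the two components of $\mathbb R\setminus E$. So the argument of $W_\tau$ is given by two affine functions of $x$, and both converge to $y^*$. Let $y$ be the one that belongs to the component containing $[t_1,t_N]$.

Recall that $E$ has positive distance from $[t_1,t_N]$. For $\theta$ near $\theta^*$, the compositions of $W_\tau$ with both affine functions therefore vanish wherever $y^\theta$ lies in $E$ or in the other component. With $w=\varrho\,W_\tau\circ y$ we thus have
$$
U\approx b+w\ \text{ on }\Omega\setminus\Omega_E,\qquad w=0\ \text{ on }\Omega_E. \tag{3.10}
$$
Put $\pi=(c^\theta,\varrho\alpha^\theta,\varrho\beta^\theta,y)$ and $g=g_{\pi,W_\tau}=c^\theta+\Psi^\theta(w)$. Since $(\pi,\tau)\to(\pi^*,\tau^*)$ within $\Pi\times\mathcal Z$, we have for $\theta$ near $\theta^*$
$$
\int_\Omega|\mathcal N^\theta-f|^2\ge R_f(\pi^*,W)+2\int_\Omega(\mathcal N^\theta-g)(g-f). \tag{3.11}
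$$
We split the last integral.

*The test region.* By (3.3), (3.5), and Lemma 2.3 there is $c_1>0$, independent of $\Lambda$, such that for $\theta$ near $\theta^*$
$$
\int_{\Omega_E}(\mathcal N^\theta-g)(g-f)=\int_E\Psi^\theta(U^\theta\circ\gamma^\theta)\,\mathcal S_{y^\theta}(c^\theta-f)\ge c_1\eta. \tag{3.12}
$$

*The remaining region.* Put $\tilde w(x)=0$ if $y(x)$ lies in a piece of $W_\tau$ whose index $i$ satisfies $L_i=0$, and put $\tilde w(x)=w(x)$ otherwise. Lemma 3.5 gives $\tilde w\approx w$. So (3.10) yields
$$
\int_{\Omega\setminus\Omega_E}(\mathcal N^\theta-g)(g-f)\approx I:=\int_{\Omega\setminus\Omega_E}\bigl[\Psi^\theta(\tilde w+b)-\Psi^\theta(\tilde w)\bigr](g-f). \tag{3.13}
$$
For almost every $x$, either $\tilde w(x)\to W(y^*(x))\ne0$, or $W(y^*(x))=0$ and $\tilde w(x)=0$ for all $\theta$ near $\theta^*$.

Along a sequence $\theta\to\theta^*$ with $b>0$, the bracket divided by $b$ is therefore bounded and converges almost everywhere to $\alpha^*-(\alpha^*+\beta^*)\mathbb 1_{\{W\circ y^*<0\}}$. Since $g-f\to-r$ and $\int_\Omega r=0$,
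$$
\frac I{|b|}\to\alpha^*\int_{\{y^*\in E\}}r+(\alpha^*+\beta^*)\int_{\{W\circ y^*<0\}}r .
$$
Along a sequence with $b<0$ we find in the same way
$$
\frac I{|b|}\to\beta^*\int_{\{y^*\in E\}}r+(\alpha^*+\beta^*)\int_{\{W\circ y^*>0\}}r .
$$
Both limits are positive by (3.3), and $I=0$ if $b=0$. Hence $I\ge0$ near $\theta^*$.

Combining (3.11), (3.12), and (3.13), we obtain on a neighborhood of $\theta^*$
$$
\int_\Omega|\mathcal N^\theta-f|^2\ge R_f(\pi^*,W)+2(c_1-C/\Lambda)\,\eta ,
$$
where $C$ does not depend on $\Lambda$. Any $\Lambda\ge\max\{1,C/c_1\}$ makes $\theta^*$ a local minimum point. ∎

## 4 On admissible minimum points for arbitrary target functions

Proposition 4.2 provides admissible minimum points for every non-constant continuous target. The profile is a train of many identical thin spikes. Their density is prescribed by an envelope, which we choose in Lemma 4.1.

### 4.1 Choice of an envelope

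Let $f\in C(\Omega)$ be non-constant and put $f_0=f-\int_\Omega f$. For an integer $n\ge2$ and an affine function $y$ put $\mathfrak m(t)=\sigma(\min\{1,t,n-t\})$ and
$$
M(y)=\int_\Omega\mathfrak m\circ y,\qquad A(y)=\int_\Omega(\mathfrak m\circ y)f_0,\qquad J_n(y)=\frac{\sigma(A(y))^2}{M(y)},
$$
with $J_n(y)=0$ if $M(y)=0$.

**Lemma 4.1.** *For all large $n$, the function $J_n$ has a positive maximum, its maximizers form a compact subset of $\mathbb Y$, and every maximizer $y$ satisfies $\int_{\{0<y<n\}}f_0>0$.*

*Proof.* We have $J_n\le\|f_0\|_\infty^2M$, so $J_n$ is continuous. Moreover $M(y)\le n\sqrt d/|\nabla y|$, and $M(y)=0$ if $|y(0)|>n+\sqrt d|\nabla y|$. So $J_n$ tends to zero at infinity. It vanishes at constant functions $y$.

A *slab* is a set $S=\{x\in\Omega\colon0<y(x)<1\}$ with $y\in\mathbb Y$. Let $J^*<\infty$ be the supremum of $\sigma(\int_Sf_0)^2/|S|$ over all slabs of positive volume.

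If $J^*=0$, then $f_0$ has non-positive integral over every half-space and over its complement. All these integrals then vanish. Hence the Fourier transform of $f_0\mathbb 1_\Omega$ vanishes, which is impossible. So $J^*>0$. Since $\mathfrak m(ny)\to\mathbb 1_{\{0<y<1\}}$, we have $\liminf_n\max J_n\ge J^*$. This proves the first two assertions.

Let $y_n$ be arbitrary maximizers, and write $M=M(y_n)$ and $A=A(y_n)$. For large $n$, the numbers $M$ and $A=\sqrt{J_n(y_n)M}$ are bounded away from zero. So is $|\nabla y_n|$, because $A\le\|f_0\|_\infty\sqrt d\,|\nabla y_n|$.

For $s\in[0,1)$ let $M_s$ be the volume of the slab $\{s<y_n<n-s\}$, and let $A_s$ be the integral of $f_0$ over it. Then $M=\int_0^1M_s\,\mathrm ds$, $A=\int_0^1A_s\,\mathrm ds$, and
$$
A_s\le\sqrt{J^*M_s}\le\sqrt{J^*}\,\frac{M+M_s}{2\sqrt M}.
$$
The difference between the right side and the left side is non-negative. Its integral over $s$ equals $\sqrt M(\sqrt{J^*}-\sqrt{J_n(y_n)})$ and therefore tends to zero. The right side is at least $\sqrt{J^*M}/2$. So there are $s_n\to0$ with $\liminf_nA_{s_n}>0$. Finally,
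$$
|A_0-A_{s_n}|\le2\sqrt d\,\|f_0\|_\infty\,s_n/|\nabla y_n|\to0 .
$$
Hence $A_0>0$ for large $n$. ∎

### 4.2 Spike trains

Let $Z$ be the profile with support $[0,1]$ that interpolates the values $0,1,-1,0$ at the points $0,\frac14,\frac34,1$ linearly. A *spike train* is a finite sum
$$
W(t)=\sum_jZ(\nu(t-q_j)),\qquad\nu\in\mathbb N,\quad q_j\in\mathbb Q,\quad q_{j+1}-q_j>1/\nu .
$$
Its summands are called *spikes*.

**Proposition 4.2.** *Let $f\in C(\Omega)$, $\delta\in(0,\operatorname{Var}f)$, and $N_0\in\mathbb N$. There exist a spike train $W$, a non-empty compact set $\mathcal K\subseteq\Pi$, and an open neighborhood $\mathcal U\subseteq C(\Omega)$ of $f$ such that, for every $F\in\mathcal U$, every minimizer $\pi=(c,\alpha,\beta,y)$ of $R_F(\cdot,W)$ on $\mathcal K$ has the following properties.*

1. *It is an interior point of $\mathcal K$.*
2. *The pair $(\pi,W)$ is admissible for $F$, and $R_F(\pi,W)>\delta$.*
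3. *At least $N_0$ spikes have their support in $y(\Omega)$.*

*Proof.* Fix $n$ as in Lemma 4.1. Let $\mathcal K_1\subseteq\mathbb Y$ be a compact neighborhood of the set of maximizers of $J_n$ on which $A>0$ and $\int_{\{0<y<n\}}f_0>0$. Let $\varepsilon\in(0,\frac12)$.

*The limit of many spikes.* For $\nu\in\mathbb N$ and integers $0<j<\nu\varepsilon\int\mathfrak m$, define $\tilde q_j$ by $\varepsilon\int_0^{\tilde q_j}\mathfrak m=j/\nu$. Consecutive points are more than $2/\nu$ apart. Rational numbers $q_j$ with $|q_j-\tilde q_j|<1/(2\nu)$ therefore define a spike train $W_\nu$. The convex hull of its support tends to $[0,n]$ as $\nu\to\infty$.

The values of $Z$ on $[0,1]$ are uniformly distributed in $[-1,1]$. For every bounded Borel function $\varphi$ on $[-1,1]$ with $\varphi(0)=0$, it follows that
$$
\varphi\circ W_\nu\to\frac{\varepsilon\,\mathfrak m}2\int_{-1}^1\varphi\qquad\text{weakly-* in }L^\infty(\mathbb R),
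$$
because these functions are bounded and their primitives converge uniformly. By Lemma 2.3, the functions $\mathcal S_y1$ and $\mathcal S_yf$ with $y\in\mathcal K_1$ form a compact subset of $L^1(\mathbb R)$. Hence, uniformly for $y\in\mathcal K_1$ and bounded $(c,\alpha,\beta)$, the risk $R_f(\pi,W_\nu)$ converges to
$$
R_\infty(\pi)=\int_\Omega(f-c)^2-\frac{\varepsilon(\alpha+\beta)}2\int_\Omega(\mathfrak m\circ y)(f-c)+\frac{\varepsilon(\alpha^2+\beta^2)M}6 .
$$
In the same sense, the three integrals in (3.1) converge to
$$
\frac\varepsilon2\int_\Omega(\mathfrak m\circ y)(f-c)-\frac{\varepsilon\alpha M}4,\qquad\frac\varepsilon2\int_\Omega(\mathfrak m\circ y)(f-c)-\frac{\varepsilon\beta M}4,\qquad\int_{\{y\notin[0,n]\}}(f-c). \tag{4.1}
$$

*The limit problem.* For fixed $y\in\mathcal K_1$, the function $R_\infty$ is a strictly convex quadratic in $(c,\alpha,\beta)$. Its minimizer and its minimum are
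$$
\alpha=\beta=\frac{6A}{M(4-3\varepsilon M)},\qquad c=\int_\Omega f-\frac{\varepsilon\alpha M}2,\qquad R_\infty=\operatorname{Var}f-\frac{3\varepsilon J_n}{4-3\varepsilon M}. \tag{4.2}
$$
At this minimizer the first two numbers in (4.1) equal $\varepsilon A/(8-6\varepsilon M)>0$. The third tends to $-\int_{\{0<y<n\}}f_0<0$ as $\varepsilon\to0$, uniformly on $\mathcal K_1$.

Fix $\varepsilon$ so small that on $\mathcal K_1$ the third number is negative and the minimum in (4.2) exceeds $\delta$, and that $J_n/(4-3\varepsilon M)$ attains its maximum over $\mathcal K_1$ only at interior points. Put $\mathcal K=\mathcal K_2\times\mathcal K_1$, where $\mathcal K_2\subseteq\mathbb R\times(0,\infty)^2$ is compact and contains all triples from (4.2) in its interior.

*Conclusion.* As $\nu\to\infty$, the minimizers of $R_f(\cdot,W_\nu)$ on $\mathcal K$ approach those of $R_\infty$. So items 1 and 2 hold for $F=f$ and large $\nu$. Item 3 holds on all of $\mathcal K$ for large $\nu$, because $\int_{y(\Omega)}\mathfrak m\ge M(y)|\nabla y|/\sqrt d$ is bounded away from zero on $\mathcal K_1$.

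Fix such a $\nu$ and put $W=W_\nu$. The risk and the integrals in (3.1) are continuous in $(F,\pi)$. By compactness of $\mathcal K$, items 1 and 2 persist for $F$ near $f$. ∎

## 5 On uncountably many realization functions for piecewise polynomial targets

Where the section integrals are polynomials, the risk depends on the positions of the spikes only through finitely many power sums. We move the spikes while keeping these sums fixed, and then apply Theorem 3.6.

*Proof of Theorem 1.1.* Let $f$ have degree at most $\mathfrak n$ on simplices with vertex set $V$, and put $K=\mathfrak n+d-1$. Choose $\delta'\in(\delta,\operatorname{Var}f)$. Apply Proposition 4.2 with $\delta'$ and
$$
N_0=(\#V+1)(K+m)+\#V.
$$
Let $\pi^*=(c^*,\alpha^*,\beta^*,y^*)$ minimize $R_f(\cdot,W)$ on $\mathcal K$.

At most $\#V$ supports of spikes meet $y^*(V)$. Hence $K+m$ supports lie in the interior of one compact interval $I\subseteq y^*(\Omega)\setminus y^*(V)$. Let $\tau^*\in\mathbb Q^{K+m}$ be the positions of these spikes. Let $W_\tau$ arise from $W$ by moving them to the positions $\tau$, and put
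$$
P_l(\tau)=\sum_{j=1}^{K+m}\bigl(\tau_j^l-(\tau_j^*)^l\bigr),\qquad l=1,\dots,K .
$$
The slopes of $W_\tau$ are integers, and its intercepts are affine in $\tau$ with rational coefficients. On $\mathcal T$ the $\tau_j$ are distinct, so $P'$ has rank $K$ by the Vandermonde determinant. Thus we have an algebraic family, and $\mathcal Z$ is an $m$-dimensional manifold.

For $\pi=(c,\alpha,\beta,y)$ write $\Psi(z)=\alpha\sigma(z)+\beta\sigma(-z)$. Then
$$
R_f(\pi,W_\tau)=\int_\Omega(f-c)^2+\int_{\mathbb R}\bigl[\Psi(W_\tau)^2\,\mathcal S_y1-2\Psi(W_\tau)\,\mathcal S_y(f-c)\bigr].
$$
For $\pi$ near $\pi^*$, Lemma 2.3 shows that $\mathcal S_y1$ and $\mathcal S_y(f-c)$ are polynomials of degree at most $K$ on $I$. The spikes are translates of each other and have disjoint supports. For $\tau$ near $\tau^*$, the moving spikes therefore contribute $\sum_jQ_\pi(\tau_j)$, with a single polynomial $Q_\pi$ of degree at most $K$. This sum is constant on $\mathcal Z$. Hence
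$$
R_f(\pi,W_\tau)=R_f(\pi,W)\qquad\text{for all }(\pi,\tau)\in\Pi\times\mathcal Z\text{ near }(\pi^*,\tau^*).
$$

It follows that $(\pi^*,\tau)$ is a local minimum point of the reduced risk for every $\tau\in\mathcal Z$ near $\tau^*$. Its value exceeds $\delta'$, and it is admissible by continuity. Choose $\mathfrak h$ large enough for Theorem 3.6 and for Lemma 2.2 with $\varepsilon=\delta'-\delta$. Then $g_{\pi^*,W_\tau}\in\mathbf M_{f,\ell,\delta}$ for all these $\tau$ and all $\ell\in\mathcal A_{\mathfrak h}$.

The map $\tau\mapsto g_{\pi^*,W_\tau}$ is continuous, and it is injective because $I\subseteq y^*(\Omega)$. Restricting it to a closed $m$-cell in $\mathcal Z$ completes the proof. ∎

**Corollary 5.1.** *For all $\mathfrak n,m\in\mathbb N$ and $\vartheta\in(0,1)$, one width $\mathfrak h$ works in Theorem 1.1, with $\delta=\vartheta\operatorname{Var}f$, for all non-constant polynomials $f$ of degree at most $\mathfrak n$ on $\Omega$.*

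*Proof.* An affine change of the output layer reduces the claim to the compact set of such polynomials with $\int_\Omega f=0$ and $\operatorname{Var}f=1$. In the preceding proof the same $W$ serves for all targets near a given one, and there are only finitely many ways to select the moving spikes. Together with Lemma 2.2, this shows that one width works on a neighborhood of each target. Finitely many such neighborhoods cover the set. ∎

## 6 On infinitely many risk values for generic target functions

We add to a spike train a small oscillation with many vanishing moments, and leave its amplitude and scale free. A very smooth target hardly affects this oscillation. A perturbation that is small in $C^k$ can therefore create a local minimum at an arbitrarily small scale (Lemma 6.1). Baire's theorem then gives Theorem 1.2.

### 6.1 Local minimum points at small scales

Let $k\in\mathbb N_0$, $K=k+d+3$, and
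$$
\psi_s(t)=\sum_{i=0}^{K+2}(-1)^i\binom{K+2}i\sigma(t-is),\qquad s>0 .
$$
The function $\psi_s=s\,\psi_1(\cdot/s)$ is supported in $[0,(K+2)s]$. Its second derivative is a finite difference of order $K+2$. Hence $\psi_s$ is orthogonal to all polynomials of degree less than $K$.

Let $W$ be a spike train. The midpoint of the first rising flank of spike $j$ is $z_j=q_j+1/(8\nu)$. The profiles
$$
W_{j,a,s}=W+a\,\psi_s(\cdot-z_j),
$$
for $a\neq0$ and small $s>0$, belong to an algebraic family $\mathfrak F_j$ with $\tau=(a,s)$ and $e=0$.

**Lemma 6.1.** *Let $W,\mathcal K,\mathcal U$ be given by Proposition 4.2 for some $f$, some $\delta$, and $N_0=2^d+1$. Let $n\in\mathbb N$. For all targets in a dense open subset of $\mathcal U\cap C^k(\Omega)$, one of the families $\mathfrak F_j$ has $n$ admissible local minimum points of the reduced risk whose values are pairwise different and larger than $\delta$.*

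*Proof.* *Step 1: Preparation.* By Lemma 2.4 and the density of $C^K(\Omega)$ in $C^k(\Omega)$, it suffices to approximate those $F_0\in\mathcal U\cap C^K(\Omega)$ for which all minimizers of $R_{F_0}(\cdot,W)$ on $\mathcal K$ give the same function.

Let $\pi^*$ be such a minimizer, with affine part $y^*$. Choose a spike $j$ whose support lies in $y^*(\Omega)\setminus y^*(\{0,1\}^d)$. Choose an interior point $x_0$ of $\Omega$ with $y^*(x_0)=z_j$.

For $\pi$ near $\pi^*$, the function $g_{\pi,W}$ determines $\pi$. Indeed, the kinks of spike $j$ determine $y$, and the values on this spike determine $c,\alpha,\beta$. Hence there are a closed ball $B$ around $\pi^*$ in the interior of $\mathcal K$ and numbers $s_0,\varepsilon_0>0$ such that $\pi^*$ is the only minimizer of $R_{F_0}(\cdot,W)$ on $B$, and the following holds for all $\pi=(c,\alpha,\beta,y)\in B$, $|a|\le1$, and $0<s\le s_0$.

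- The support of spike $j$ lies in $y(\Omega)\setminus y(\{0,1\}^d)$.
- The function $g_{\pi,W}$ is affine on a fixed ball in $\Omega$ around $x_0$.
- The support of $\psi_s(\cdot-z_j)$ lies inside the flank containing $z_j$, and $W_{j,a,s}>0$ on this support.
- For every target within uniform distance $\varepsilon_0$ of $F_0$, the pair $(\pi,W_{j,a,s})$ is admissible and has risk larger than $\delta$.

*Step 2: One new local minimum point.* Let $F\in C^K(\Omega)$ be such that $\pi^*$ is the only minimizer of $R_F(\cdot,W)$ on $B$, and let $\varepsilon>0$. We claim that there are $\varphi\in C^\infty(\Omega)$ with $\|\varphi\|_{C^k}<\varepsilon$ and numbers $0<s_1<s_2\le s_0$ such that

- (a) $R_{F+\varphi}(\cdot,W)-R_F(\cdot,W)$ is constant on $B$,
- (b) all minimizers of $R_{F+\varphi}(\pi,W_{j,a,s})$ on the box $B\times[-1,1]\times[s_1,s_2]$ are interior points with $a\ne0$, and
- (c) the minimum on this box lies below $R_{F+\varphi}(\pi^*,W)$ by an amount in $(0,\varepsilon)$.

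Choose a smooth function $\chi\ge0$ with $\chi(0)>0$ and compact support in $\{|x|<1/|\nabla y^*|\}$. For small $\rho>0$ put
$$
\varphi(x)=\rho^{k+3}(\Delta\chi)\bigl((x-x_0)/\rho\bigr).
$$
Below, $C$ and $c_1,c_2$ are positive constants independent of $\pi,s,\rho$. We have $\|\varphi\|_{C^{k+2}}\le C\rho$ and $\|\varphi\|_{L^1}\le C\rho^K$. Since $\varphi$ is orthogonal to affine functions, (a) holds for small $\rho$. Moreover,
$$
R_{F+\varphi}(\pi,W_{j,a,s})=R_{F+\varphi}(\pi,W)-2\alpha a(I_1+I_2)+\alpha^2a^2Q,
$$
where
$$
I_1=\int_\Omega\psi_s(y-z_j)(F-g_{\pi,W}),\qquad I_2=\int_\Omega\psi_s(y-z_j)\,\varphi,\qquad Q=\int_\Omega\psi_s(y-z_j)^2 .
$$

On the flank, $\mathcal S_y1$ is bounded above and away from zero, and $\mathcal S_y(F-g_{\pi,W})=\mathcal S_yF-(c+\alpha W)\mathcal S_y1$ is bounded in $C^K$ by Lemma 2.3. Both bounds are uniform on $B$. Taylor's theorem and the vanishing moments of $\psi_s$ give
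$$
s^3/C\le Q\le Cs^3,\qquad|I_1|\le Cs^{K+2}.
$$
We also have
$$
|I_2|\le C\min\{s\rho^K,s^4\}.
$$
The first bound follows from $|\psi_s|\le Cs$. For the second, integrate by parts twice in the direction $\nabla y$. The second primitive of $\psi_s$ is supported in $[0,(K+2)s]$ and is bounded by $Cs^3$.

For $\pi=\pi^*$ and $s=\rho$ we have $\psi_s(y^*-z_j)=\sigma(y^*-z_j)$ on the support of $\varphi$. In this case
$$
I_2=c_1\rho^{K+1},\qquad c_1=|\nabla y^*|\int_{(\nabla y^*)^\perp}\chi\,\mathrm d\mathcal H^{d-1}>0 .
$$

For fixed $(\pi,s)$ the optimal amplitude is $a=(I_1+I_2)/(\alpha Q)$. It satisfies $|a|\le Cs<1$ for small $s$, and it lowers the risk by $G(\pi,s)=(I_1+I_2)^2/Q$. For fixed $\lambda>1$ and small $\rho$, the estimates above give
$$
G(\pi,s)\le Cs^5,\qquad G(\pi^*,\rho)\ge c_2\rho^{2K-1},\qquad G(\pi,\lambda\rho)\le C\bigl(\lambda^{-1}\rho^{2K-1}+(\lambda\rho)^{2K+1}\bigr),
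$$
with $C$ independent of $\lambda$.

Choose first $\lambda$ large, then $\rho$ small, and then $s_1\in(0,\rho)$ small. Put $s_2=\lambda\rho$. Then $G(\pi,s_1)$ and $G(\pi,s_2)$ are smaller than $G(\pi^*,\rho)$ for all $\pi\in B$. For small $\rho$, the bound $Cs_2^5$ for $G$ on the box is also smaller than $\varepsilon$ and smaller than $\min_{\partial B}R_F(\cdot,W)-R_F(\pi^*,W)$.

Thus no minimizer lies on the boundary of the box. The minimum lies below $R_{F+\varphi}(\pi^*,W)$ by at least $G(\pi^*,\rho)>0$ and by less than $\varepsilon$. This also excludes $a=0$, and the claim follows.

*Step 3: Iteration.* By (a), Step 2 applies again to $F+\varphi$. Property (b) persists under uniformly small changes of the target, and the amount in (c) depends continuously on the target.

Apply Step 2 $n$ times, starting from $F_0$. Each time choose $\varepsilon$ so small that the earlier boxes keep property (b) and that their amounts remain pairwise different and larger than $\varepsilon$. This gives a target, arbitrarily close to $F_0$ in $C^k(\Omega)$, with $n$ boxes that satisfy (b) and have pairwise different minima. The same holds on a neighborhood of this target.

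The minimizers in these boxes are local minimum points of the reduced risk of $\mathfrak F_j$. By Step 1 they are admissible and their values exceed $\delta$. ∎

### 6.2 Generic target functions

*Proof of Theorem 1.2.* Let $\delta>0$ be rational, and let $f\in C^k(\Omega)$ satisfy $\operatorname{Var}f>\delta$. Choose $\delta'\in(\delta,\operatorname{Var}f)$ and apply Proposition 4.2 with $\delta'$ and $N_0=2^d+1$.

Choose $\mathfrak h$ large enough for Theorem 3.6 for the finitely many families $\mathfrak F_j$. By Lemma 2.2 we may increase $\mathfrak h$ and shrink $\mathcal U$ so that $\inf\mathcal R_{F,\ell}<\delta'-\delta$ for all $F\in\mathcal U$ and $\ell\in\mathcal A_{\mathfrak h}$.

Intersect the dense open sets of Lemma 6.1 over all $n$ and apply Theorem 3.6. Note that $\mathfrak h$ does not depend on $n$. Hence, outside a meager set, every $F\in\mathcal U\cap C^k(\Omega)$ has infinitely many risk values on $\mathbf M_{F,\ell,\delta}$ for every $\ell\in\mathcal A_{\mathfrak h}$.

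Since $C^k(\Omega)$ is separable, countably many such sets $\mathcal U$ cover $\{f\in C^k(\Omega)\colon\operatorname{Var}f>\delta\}$. There are countably many rational $\delta$, and $\mathbf M_{f,\ell,\delta}$ grows as $\delta$ decreases. So item 1 holds outside a meager set.

For item 2, apply Lemma 2.4 to the sets $\{\mathcal N^\theta_\ell\colon\theta\in B\}$, where $\ell$ is arbitrary and $B$ is a closed ball with rational center and radius. Outside a meager set of targets, each of these countably many sets contains exactly one best approximation. Every local minimum point minimizes the risk on one of the balls. This proves item 2.

The constant functions form a nowhere dense set. Baire's theorem now yields $\mathcal G$. ∎

**Remark 6.2 (Intuition for the construction).** By (3.5), the output of a nearby ANN never falls below the level $c^\theta$. On the test region the target lies below this level on average over each section, so every deviation of $U$ from zero costs risk at first order. The first two conditions in (3.1) prevent the ANN from escaping this cost by shifting $U$. They also make the risk non-differentiable at $\theta^*$.

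On the test region the ANN feeds artificial inputs to the same neurons that draw the profile. Each violated equation shows up there, multiplied by $\Lambda$. The target supplies only the sign conditions (3.1), and the equations come entirely from the ANN.

## References

1. M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. arXiv:2102.09798.
2. F. Benning. A distributional view of high dimensional optimization. arXiv:2507.16315.
3. D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. arXiv:2204.01368.
4. P. Cheridito, A. Jentzen, F. Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. arXiv:2103.10922.
5. C. Christof, J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262.
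6. S. Eberle, A. Jentzen, A. Riekert, G. Weiss. Existence, uniqueness, and convergence rates for gradient flows in the training of artificial neural networks with ReLU activation. arXiv:2108.08106.
7. S.-P. Han, O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Math. Programming* 17 (1979).
8. F. He, B. Wang, D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. arXiv:2003.12236.
9. S. Ibragimov, A. Jentzen, T. Kröger, A. Riekert. On the existence of infinitely many realization functions of non-global local minima for artificial neural networks with ReLU activation. arXiv:2202.11481.
10. A. Jentzen, A. Riekert. On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks. arXiv:2112.09684.
11. A. Jentzen, A. Riekert. Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks. arXiv:2402.05155.
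12. T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. arXiv:1712.10132.
13. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, 1988.
14. S. E. Newhouse. Diffeomorphisms with infinitely many sinks. *Topology* 13 (1974).
15. R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Lecture Notes in Math. 1364, Springer, 1993.
16. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999).
17. I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.
18. C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. ICLR 2019.
19. J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
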